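# A Short Proof of the Generalization Bound for Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Fallah, Mokhtari and Ozdaglar on the stability and generalization of Model-Agnostic Meta-Learning (MAML). For strongly convex losses, $m$ tasks, $2n$ samples per task and adaptation batches of size $K$, their bound has order $(1+\alpha LK)/(mn)$, where $\alpha$ is the adaptation stepsize and $L$ is the smoothness constant. Their argument perturbs $K+1$ samples together. Ours perturbs a single sample and rests on one elementary lemma about the meta-gradient. It recovers their stability theorem under the same hypotheses, and it gives their generalization and excess loss bounds without the factor $1+\alpha LK$. Replacing one sample at a time also proves their bound for an unseen task.

## 1 Introduction

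Meta-learning uses data from earlier tasks to prepare a model for a task on which few examples will be available. In MAML [2], the object learned is an initial point, which is judged by its loss after a gradient step on $K$ examples. Since training revisits a finite dataset many times, a guarantee on fresh data requires a generalization bound in addition to a convergence rate.

Fallah, Mokhtari and Ozdaglar [1] proved such a bound for $\mu$-strongly convex, $L$-smooth losses with gradients bounded by $G$. Their main theorem [1, Theorem 2] states that MAML is $(\gamma,K)$-uniformly stable with

$$\gamma=\mathcal O(1)\,\frac{G^2(1+\alpha LK)}{\mu mn}.$$

They deduce that $\gamma$ bounds the generalization error and, up to the training error, the excess population loss [1, Theorem 1 and Proposition 2]. We consider two questions about this result.

- *Is it necessary to treat a batch of $K$ samples as the unit of data?* It is not. A given sample enters an adaptation batch with probability $K/(mn)$, and it then changes the meta-gradient by $\mathcal O(\alpha LG/K)$. The two factors of $K$ cancel, leaving the usual stability recursion for stochastic gradient descent (SGD). The theorem of [1] follows by the triangle inequality.

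- *Must the generalization bound grow with $K$?* It need not. We pass from a training batch to a fresh batch by exchanging one sample at a time. The same $1/K$ estimate bounds the cost of each of the $K$ exchanges, and the generalization error is at most $104\,G^2/(\mu mn)$ for every $K\le n$.

**Related work:** The exchange argument that links stability to generalization is due to Bousquet and Elisseeff [3]. Hardt, Recht and Singer [4] proved stability of SGD by coupling two runs and using contraction of the update; see also [5]. Both [1] and this paper follow that plan. We measure stability in parameter space, as in [6], and use separate constants for inner and outer samples, as Yang et al. [7] do for compositional optimization. Their generalization bound has an additional term that decays as the inverse square root of the inner sample size.

Replacing variables successively is Lindeberg's classical device. In pairwise learning, it is used to pay one full stability constant for each argument of the loss [8, Section 2.2]. Here each inner argument costs only a fraction of order $1/K$. Other stability analyses of meta-learning concern tasks drawn from a common environment [9, 10, 11] or the number of inner steps [12].

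The closest work is [1] itself, and we know of no other proof of its theorem. An estimate like our Lemma 1(b) occurs inside its stability proof. What we add is the reduction to a single sample and a second use of that estimate in the exchange argument. Lemma 1(c) adapts the convexity computation of Finn et al. [13, Theorem 1] so that it yields contraction directly.

## 2 Problem formulation

Let $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$ be a loss, let $\mathcal W\subset\mathbb R^d$ be nonempty, closed and convex, and let $1\le K\le n$. An *episode* is a tuple $e=(z_0,z_1,\dots,z_K)\in\mathcal Z^{K+1}$. The *inner* entries $z_1,\dots,z_K$ serve for adaptation and the *outer* entry $z_0$ for evaluation:

$$u(w,e):=w-\frac{\alpha}{K}\sum_{j=1}^K\nabla\ell(w,z_j),\qquad f(w,e):=\ell\big(u(w,e),z_0\big).$$

Task $i$ has data distribution $p_i$, and the population losses are

$$F_i(w):=\mathbb E_{e\sim p_i^{K+1}}[f(w,e)],\qquad F(w):=\frac1m\sum_{i=1}^mF_i(w).$$

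As usual, all functions are taken to be measurable and these expectations finite.

The dataset $\mathcal S$ is an array of independent samples. Task $i$ owns $n$ inner and $n$ outer positions, filled with draws from $p_i$. A *selection* $\sigma$ consists of a task, one of its outer positions, and $K$ distinct inner positions of that task. Let $\mathcal S[\sigma]$ be the episode stored at these positions. The empirical loss of [1] is

$$\hat F(w,\mathcal S):=\mathbb E_\sigma\big[f(w,\mathcal S[\sigma])\big],\qquad \sigma\text{ uniform}.$$

In round $t$, MAML draws $r$ tasks uniformly. For each of them it draws a uniform batch of $K$ distinct inner positions and $b$ uniform outer positions. Pairing each outer position with its inner batch gives $N=rb$ selections $\sigma_{t,1},\dots,\sigma_{t,N}$. With $\Pi_{\mathcal W}$ denoting Euclidean projection, Algorithm 1 of [1] reads

$$w^{t+1}=\Pi_{\mathcal W}\Big(\frac1N\sum_{k=1}^N\big[w^t-\beta_t\nabla f(w^t,\mathcal S[\sigma_{t,k}])\big]\Big).\tag{1}$$

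The point $w^0\in\mathcal W$ and the stepsizes $\beta_t\ge0$ are fixed in advance. The output is $w^T$ or $\bar w^T:=\frac1{T+1}\sum_{t=0}^Tw^t$. We use only two properties of the sampling: each selection is uniform, and the draws of a round are independent of the data and of earlier rounds.

For fixed $w$ we have $\mathbb E[\hat F(w,\mathcal S)]=F(w)$, so $\mathbb E[\min_{\mathcal W}\hat F(\cdot,\mathcal S)]\le\min_{\mathcal W}F$. The output $w_{\mathcal S}$ of any algorithm therefore satisfies

$$\mathbb E[F(w_{\mathcal S})]-\min_{\mathcal W}F\le\underbrace{\mathbb E\big[F(w_{\mathcal S})-\hat F(w_{\mathcal S},\mathcal S)\big]}_{\text{generalization error}}+\underbrace{\mathbb E\big[\hat F(w_{\mathcal S},\mathcal S)-\min_{\mathcal W}\hat F(\cdot,\mathcal S)\big]}_{\text{training error}}.\tag{2}$$

## 3 Theoretical results

We bound the two terms of (2) and then turn to an unseen task. The hypotheses on the loss and on $\alpha$ are those of [1].

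**Assumption 1.** For every $z$, the function $\ell(\cdot,z)$ is twice continuously differentiable, and:

1. $\mu I\preceq\nabla^2\ell(\cdot,z)\preceq LI$ on $\mathbb R^d$, where $\mu>0$;
2. $\|\nabla\ell(\cdot,z)\|\le G$ on $\mathcal W$;
3. $\nabla^2\ell(\cdot,z)$ is $\rho$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** The adaptation stepsize satisfies $0\le\alpha\le\min\{\frac1{2L},\frac{\mu}{8\rho G}\}$.

Throughout, we write $\lambda:=\mu/16$.

### 3.1 Training error

The following lemma contains everything we need about the meta-gradient, for both training and generalization. It is proved in Appendix A.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for every episode $e$.*

*(a) $\|\nabla f(\cdot,e)\|\le\frac32G$ on $\mathcal W$.*

*(b) For $w\in\mathcal W$, changing the outer entry of $e$ changes $\nabla f(w,e)$ by at most $3G$ in norm. Changing one inner entry changes it by at most $4\alpha LG/K$.*

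*(c) For $0\le\beta\le1/L$, the map $w\mapsto w-\beta\nabla f(w,e)$ is $(1-\beta\lambda)$-Lipschitz on $\mathcal W$.*

Part (c) implies that $f(\cdot,e)$ is $\mu/16$-strongly convex on $\mathcal W$. The modulus $\mu/8$ quoted in [1] comes from [13], where the gradient bound $G$ is also available at the adapted point. Under Assumption 1 that point may leave $\mathcal W$, so we work with the smaller modulus. The stepsize schedule of [1] still gives the same rate, as we show in Appendix B.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\beta_t=\min\{\beta,\frac8{\mu(t+1)}\}$ with $0<\beta\le8/\mu$. For every dataset $\mathcal S$,*

$$\mathbb E\big[\hat F(\bar w^T,\mathcal S)\big]-\min_{\mathcal W}\hat F(\cdot,\mathcal S)\le\frac{G^2}{\mu(T+1)}\Big(\frac{10}{\beta\mu}+45\big(1+\log(T+1)\big)\Big).$$

### 3.2 Generalization error

Consider a randomized algorithm $\mathcal A$ with output $w_{\mathcal S}\in\mathcal W$. As in [1, 4], runs on different datasets share their internal randomness, which is independent of the data. We work with the first notion below and recover the second from it.

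**Definition 1** ([6, 7])**.** The algorithm is *$(\delta_{\rm out},\delta_{\rm in})$-stable* if $\mathbb E_{\mathcal A}\|w_{\mathcal S}-w_{\mathcal S'}\|$ is at most $\delta_{\rm out}$ whenever $\mathcal S$ and $\mathcal S'$ differ in a single outer position, and at most $\delta_{\rm in}$ whenever they differ in a single inner position.

**Definition 2** ([1])**.** The algorithm is *$(\gamma,K)$-uniformly stable* if $\mathbb E_{\mathcal A}|f(w_{\mathcal S},e)-f(w_{\mathcal S'},e)|\le\gamma$ for every episode $e$, whenever $\mathcal S$ and $\mathcal S'$ differ only in at most $K$ inner positions and one outer position of a single task.

Stability under one change controls both $\gamma$ and the generalization error. The proof is in Appendix C.

**Theorem 1.** *Under Assumptions 1 and 2, a $(\delta_{\rm out},\delta_{\rm in})$-stable algorithm is $(\gamma,K)$-uniformly stable with $\gamma=\frac32G(\delta_{\rm out}+K\delta_{\rm in})$. Moreover,*

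$$\big|\mathbb E[F(w_{\mathcal S})-\hat F(w_{\mathcal S},\mathcal S)]\big|\le\tfrac32G\,\delta_{\rm out}+2\alpha LG\,\delta_{\rm in}.$$

We now state the main result, which is proved in Appendix D.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\beta_t\le1/L$ for all $t$. Then MAML, with output $w^T$ or $\bar w^T$, is $(\delta_{\rm out},\delta_{\rm in})$-stable with*

$$\delta_{\rm out}=\frac{48G}{\mu mn},\qquad\delta_{\rm in}=\frac{64\alpha LG}{\mu mn}.$$

*Consequently, it is $(\gamma,K)$-uniformly stable with*

$$\gamma=\frac{(72+96\,\alpha LK)\,G^2}{\mu mn},\tag{3}$$

*and its generalization error satisfies*

$$\big|\mathbb E[F(w_{\mathcal S})-\hat F(w_{\mathcal S},\mathcal S)]\big|\le\frac{(72+128\,\alpha^2L^2)\,G^2}{\mu mn}\le\frac{104\,G^2}{\mu mn}.\tag{4}$$

Equation (3) is Theorem 2 of [1], which is stated there for the smaller range $\beta_t\le1/(4L+2\alpha\rho G)$.

**Remark 1.** The proof of Theorem 2 consists of Appendices A, C and D. It compares with the original as follows.

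| Ingredient in [1] | Replacement |
|---|---|
| A quoted lemma on smoothness and strong convexity of the meta-loss, followed by a quoted contraction lemma | The identity (5) |
| Counts of altered samples in the batches, with a hypergeometric mean computed by binomial identities | The probability that one position is read |
| Separate estimates for unaffected tasks, altered outer samples and altered inner batches | The inequality (9) |
| Symmetry of the algorithm and non-atomic distributions | Not needed |
| An additional argument for large $K$ | Not needed |

**Remark 2.** For large $K$, Appendix E of [1] gives a generalization bound of order
$$G^2\Big(\frac1{\mu mn}+\alpha\min\Big\{\frac{LK}{\mu mn},\frac1{\sqrt K}\Big\}\Big)$$
and leaves its tightness open. By (4), the second term can be deleted. In contrast, the factor $K$ in (3) is necessary, as Appendix F shows. Hence (4) cannot be reached by improving the estimate of $\gamma$.

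The excess loss bound of [1, Proposition 2] now follows, with no dependence on $K$.

**Proposition 2.** *Under Assumptions 1 and 2, MAML with $\beta_t=\min\{\frac1{4L+2\alpha\rho G},\frac8{\mu(t+1)}\}$ satisfies*

$$\mathbb E[F(\bar w^T)]-\min_{\mathcal W}F\le\frac{G^2}{\mu}\left(\frac{45\,\big(1+\log(T+1)+L/\mu\big)}{T+1}+\frac{104}{mn}\right).$$

To see this, insert (4) and Proposition 1 into (2), and use $4L+2\alpha\rho G\le4L+\mu/4\le17L/4$. In particular, $\tilde{\mathcal O}(mnL/\mu)$ rounds suffice for excess loss $\mathcal O(G^2/(\mu mn))$.

### 3.3 Generalization to an unseen task

Suppose the test task has a new distribution $p_{m+1}$, with population loss $F_{m+1}$. Write $\|P-Q\|_{TV}:=\sup_B|P(B)-Q(B)|$ and $\bar p:=\frac1m\sum_{i=1}^mp_i$. The next statement is Theorem 3 of [1]. We make explicit the condition $\alpha\le1/L$, which the proof there also uses.

**Theorem 3.** *Let Assumption 1 hold, let $0\le\alpha\le1/L$, and suppose $\ell\le M$ on $\mathcal W\times\mathcal Z$. For every $w\in\mathcal W$,*

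$$|F_{m+1}(w)-F(w)|\le D:=\frac{4\alpha G^2}{m}\sum_{i=1}^m\|p_{m+1}-p_i\|_{TV}+(M+2\alpha G^2)\,\|p_{m+1}-\bar p\|_{TV}.$$

The original proof uses a maximal coupling and a binomial sum. In Appendix E we change the law of one entry at a time instead. Since the bound is uniform in $w$, the excess loss of $\bar w^T$ on the new task is at most $2D$ plus the bound of Proposition 2.

## 4 Conclusion and future work

One inner sample has influence $\mathcal O(1/K)$ on the meta-gradient. Applied along the training trajectory, this fact gives the stability theorem of [1]. Applied again to the episode on which the output is evaluated, it gives generalization error $\mathcal O(G^2/(\mu mn))$ for every adaptation batch size.

Theorems 1 and 2 use the form of $f$ only through Lemma 1. A natural next step is to determine which other adaptation rules, such as those with several inner steps, satisfy that lemma with useful constants.

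---

# Appendix

## A Proof of Lemma 1

Write $u=u(w,e)$. The chain rule gives $\nabla f(w,e)=Av$, where

$$A:=I-\frac\alpha K\sum_{j=1}^K\nabla^2\ell(w,z_j),\qquad v:=\nabla\ell(u,z_0).$$

Here $A$ is the Jacobian of $u(\cdot,e)$. Since $\alpha L\le\frac12$ and $\|u-w\|\le\alpha G$, we have $\frac12I\preceq A\preceq I$ and $\|v\|\le G+\alpha LG\le\frac32G$. This proves (a) and the first claim of (b).

Changing one inner entry moves $A$ by at most $\alpha L/K$ and $u$ by at most $2\alpha G/K$, hence $v$ by at most $2\alpha LG/K$. The product $Av$ therefore moves by at most $(\frac32+2)\alpha LG/K$, which completes (b).

For (c), let $A',u',v'$ be the same quantities at another point $w'\in\mathcal W$, and put $x=w-w'$. Let $\bar A$ be the mean of the Jacobian over the segment $[w',w]$, and let $\bar H$ be the mean of $\nabla^2\ell(\cdot,z_0)$ over $[u',u]$. Then $v-v'=\bar H(u-u')=\bar H\bar Ax$, so

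$$Av-A'v'=\bar A\bar H\bar A\,x+(A-\bar A)v+(\bar A-A')v'.\tag{5}$$

The matrix $\bar A\bar H\bar A$ is symmetric with eigenvalues in $[\mu/4,L]$. The Jacobian is $\alpha\rho$-Lipschitz, so $\|A-\bar A\|$ and $\|\bar A-A'\|$ are at most $\frac12\alpha\rho\|x\|$. The last two terms of (5) thus have total norm at most $\frac32\alpha\rho G\|x\|\le\frac{3\mu}{16}\|x\|$. For $\beta\le1/L$ we conclude that

$$\|x-\beta(Av-A'v')\|\le\Big(1-\frac{\beta\mu}4+\frac{3\beta\mu}{16}\Big)\|x\|=(1-\beta\lambda)\|x\|.\qquad\blacksquare$$

## B Proof of Proposition 1

We use the telescoping argument of [14], followed by Minkowski's inequality. By Lemma 1(c) and Cauchy–Schwarz,
$$\langle\nabla f(w,e)-\nabla f(w',e),w-w'\rangle\ge\lambda\|w-w'\|^2\qquad(w,w'\in\mathcal W).$$
Hence $\hat F:=\hat F(\cdot,\mathcal S)$ is $\lambda$-strongly convex on $\mathcal W$. Let $w^*$ be its minimizer there, and set

$$h(w):=\hat F(w)-\hat F(w^*)-\tfrac\lambda2\|w-w^*\|^2,\qquad a_t:=\mathbb E\|w^t-w^*\|^2.$$

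Strong convexity shows that, on $\mathcal W$, the function $h$ is convex and nonnegative, and $\langle\nabla\hat F(w),w-w^*\rangle\ge h(w)+\lambda\|w-w^*\|^2$. Also $a_0\le4G^2/\mu^2$, because $\mu\|w^0-w^*\|\le\|\nabla\ell(w^0,z)-\nabla\ell(w^*,z)\|\le2G$.

The averaged gradient in (1) has conditional mean $\nabla\hat F(w^t)$ and norm at most $\frac32G$. Since the projection is nonexpansive, expanding the square gives

$$2\,\mathbb E[h(w^t)]+\frac{a_{t+1}}{\beta_t}\le\Big(\frac1{\beta_t}-2\lambda\Big)a_t+\frac94G^2\beta_t.$$

Put $\beta_{-1}:=\beta$. From $1/\beta_t=\max\{1/\beta,2\lambda(t+1)\}$ we get $1/\beta_t-2\lambda\le1/\beta_{t-1}$. Running one extra round and summing, we obtain for $0\le s\le T+1$

$$2\sum_{t<s}\mathbb E[h(w^t)]+\frac{a_s}{\beta_{s-1}}\le R:=\frac{G^2}\mu\Big(\frac4{\beta\mu}+18\big(1+\log(T+1)\big)\Big).\tag{6}$$

By (6) and convexity, $\mathbb E[h(\bar w^T)]\le\frac R{2(T+1)}$. Inequality (6) also gives $a_s\le R\beta_{s-1}\le\frac R{\lambda(s+1)}$, so Minkowski's inequality yields

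$$\mathbb E\|\bar w^T-w^*\|^2\le\Big(\frac1{T+1}\sum_{s=0}^T\sqrt{a_s}\Big)^2\le\frac{4R}{\lambda(T+1)}.$$

By the definition of $h$, we conclude that $\mathbb E[\hat F(\bar w^T)]-\hat F(w^*)\le\frac{5R}{2(T+1)}$. $\blacksquare$

## C Proof of Theorem 1

Two datasets as in Definition 2 are connected by at most one outer change and $K$ inner changes. Since $f(\cdot,e)$ is $\frac32G$-Lipschitz on $\mathcal W$, the triangle inequality gives the stated $\gamma$.

For the second claim, fix a selection $\sigma$ belonging to task $i$, and write $\mathcal S[\sigma]=(z_0,\dots,z_K)$. Draw fresh independent samples $z_0',\dots,z_K'$ from $p_i$, and define

$$e^j:=(z_0',\dots,z_{j-1}',z_j,\dots,z_K),\qquad\Delta_j(w):=f(w,e^{j+1})-f(w,e^j).$$

Then $e^0=\mathcal S[\sigma]$, while $e^{K+1}$ is independent of $w_{\mathcal S}$. Therefore

$$\mathbb E\big[F_i(w_{\mathcal S})-f(w_{\mathcal S},\mathcal S[\sigma])\big]=\sum_{j=0}^K\mathbb E[\Delta_j(w_{\mathcal S})].\tag{7}$$

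Let $\mathcal S^j$ be $\mathcal S$ with $z_j'$ in the position of $z_j$. Exchanging $z_j$ and $z_j'$ preserves the joint law of all the variables and turns $\mathcal S$ into $\mathcal S^j$. Because the positions in $\sigma$ are distinct, it also interchanges $e^j$ and $e^{j+1}$, and so turns $\Delta_j$ into $-\Delta_j$. Hence

$$\mathbb E[\Delta_j(w_{\mathcal S})]=\tfrac12\,\mathbb E\big[\Delta_j(w_{\mathcal S})-\Delta_j(w_{\mathcal S^j})\big].$$

By Lemma 1(b), $\Delta_0$ is $3G$-Lipschitz on $\mathcal W$, and $\Delta_1,\dots,\Delta_K$ are $(4\alpha LG/K)$-Lipschitz there. The absolute value of (7) is thus at most

$$\frac12\Big(3G\,\delta_{\rm out}+K\cdot\frac{4\alpha LG}K\,\delta_{\rm in}\Big).$$

Averaging over $\sigma$ completes the proof. $\blacksquare$

## D Proof of Theorem 2

Let $\mathcal S$ and $\mathcal S'$ differ in one position. A uniform selection contains that position with probability $1/(mn)$ if it is outer, and $K/(mn)$ if it is inner. Set $c=3G$ in the first case and $c=4\alpha LG$ in the second. By Lemma 1(b), for every $w\in\mathcal W$,

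$$\mathbb E_\sigma\big\|\nabla f(w,\mathcal S[\sigma])-\nabla f(w,\mathcal S'[\sigma])\big\|\le\frac c{mn}.\tag{8}$$

Let $w^t$ and $\tilde w^t$ be the iterates on $\mathcal S$ and $\mathcal S'$. Nonexpansiveness of the projection and Lemma 1(c) give

$$\|w^{t+1}-\tilde w^{t+1}\|\le(1-\beta_t\lambda)\|w^t-\tilde w^t\|+\frac{\beta_t}N\sum_{k=1}^N\big\|\nabla f(\tilde w^t,\mathcal S[\sigma_{t,k}])-\nabla f(\tilde w^t,\mathcal S'[\sigma_{t,k}])\big\|.\tag{9}$$

Each $\sigma_{t,k}$ is uniform and independent of $\tilde w^t$. By (8), the quantity $d_t:=\mathbb E\|w^t-\tilde w^t\|$ satisfies

$$d_{t+1}\le(1-\beta_t\lambda)\,d_t+\beta_t\lambda\cdot\frac c{\lambda mn}.$$

Since $d_0=0$ and $0\le\beta_t\lambda\le1$, induction gives $d_t\le c/(\lambda mn)=16c/(\mu mn)$ for all $t$. The triangle inequality gives the same bound for the averaged iterates. These are the stated values of $\delta_{\rm out}$ and $\delta_{\rm in}$. Theorem 1 and $\alpha L\le\frac12$ now yield (3) and (4). $\blacksquare$

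## E Proof of Theorem 3

We use the standard fact that $|\mathbb E_P\phi-\mathbb E_Q\phi|\le a\|P-Q\|_{TV}$ when $\phi$ takes values in an interval of length $a$.

Fix $w\in\mathcal W$. Every point $u(w,e)$ lies in the ball of radius $\alpha G$ around $w$, on which each $\ell(\cdot,z)$ is $2G$-Lipschitz. Hence $0\le f(w,e)\le M+2\alpha G^2$. Moreover, changing one inner entry changes $f(w,e)$ by at most $2G\cdot2\alpha G/K$.

In the expectation defining $F_i(w)$, change the laws of the $K$ inner entries from $p_i$ to $p_{m+1}$, one after another. The total change is at most $4\alpha G^2\|p_{m+1}-p_i\|_{TV}$. Averaging the resulting expectations over $i$ gives the expectation of $f(w,\cdot)$ under $\bar p\otimes p_{m+1}^K$. Finally, change the law of the outer entry from $\bar p$ to $p_{m+1}$. This costs at most $(M+2\alpha G^2)\|p_{m+1}-\bar p\|_{TV}$ and produces $F_{m+1}(w)$. $\blacksquare$

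## F A toy example

We show that the factor $K$ in (3) cannot be removed. Take $\mathcal W=\mathcal Z=[-1,1]$ and $\ell(w,z)=\frac12(w-z)^2$. Then $\mu=L=1$, $G=2$ and $\rho=0$, so $\alpha=\frac12$ is admissible. Let $\beta_t=\frac14$ and $w^0=0$. If $\bar z$ denotes the mean of the inner entries of $e$, then

$$\nabla f(w,e)=\tfrac14(w+\bar z-2z_0).$$

On the dataset whose entries are all zero, every iterate is zero. Now change $K$ inner entries of one task to $-1$. Let $q_t\in[0,1]$ be the fraction of the inner entries read in round $t$ that equal $-1$, so that $\mathbb E[q_t]=K/(mn)$. The update becomes

$$w^{t+1}=\tfrac{15}{16}w^t+\tfrac1{16}q_t,$$

which stays in $[0,1]$. Hence $\mathbb E[w^T]=\big(1-(15/16)^T\big)K/(mn)$.

For a test episode with $z_0=-1$ and inner entries in $[0,1]$, the derivative of $f(\cdot,e)$ is at least $\frac12$ on $[0,1]$. Any constant in Definition 2 for the last iterate must therefore satisfy

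$$\gamma\ge\big(1-(15/16)^T\big)\frac K{2mn}.$$

For the same loss and stepsizes, (4) bounds the generalization error by $416/(mn)$ for all $K$ and all task distributions.
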